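# Distribution-free DNF Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether a function $f:\{0,1\}^n\to\{0,1\}$ is an $s$-term DNF when distance is measured under an arbitrary unknown distribution. Our first result is an adaptive, two-sided tester that uses
$$O\big((sn)^{1/3}\epsilon^{-4/3}\log^3 n\big)+\mathrm{poly}(s,\log n,1/\epsilon)$$
samples and queries. Our second result is that, for $s\le n^{0.49}$ and $\epsilon=1/3$, every tester needs $\Omega((sn)^{1/3}/\log^5 n)$ samples and queries. Hence there is an absolute constant $c>0$ such that, for $s\le n^c$ and constant $\epsilon\le 1/3$, the query complexity is $\tilde\Theta((sn)^{1/3})$. This is the cube root of the number of examples needed for learning. To our knowledge, no $o(n)$ upper bound was known even for two terms. Our bounds concern queries, not running time.

## 1 Introduction

A property tester inspects a few values of an unknown function and decides whether it belongs to a given class or is far from all of its members [BLR93, RS96]. DNF formulas have long been a central class for this problem. Under the uniform distribution, $s$-term DNFs can be tested with $\mathrm{poly}(s/\epsilon)$ queries [PRS02, DLM+07], and in fact with $\tilde O(s/\epsilon)$ [Bsh20]. These testers use the fact that long terms are rarely satisfied and can be deleted, which leaves a function of few variables.

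**Distribution-free property testing.** In the model of Goldreich, Goldwasser and Ron [GGR98], distance is measured under an unknown distribution $\mathcal D$, which the tester may sample in addition to querying $f$. Now long terms may carry all of the probability, and approximation by juntas is unavailable.

Juntas themselves remain easy. Chen, Liu, Servedio, Sheng and Xie [CLSSX18] tested $k$-juntas with $\tilde O(k^2)/\epsilon$ queries, exponentially fewer than self-correction gives [HK07]. Bshouty [Bsh19] improved this to $\tilde O(k/\epsilon)$. As [CLSSX18] points out, several other basic classes behave very differently, since their distribution-free complexity grows with $n$.

**Prior results on distribution-free DNF testing.** The case of one term is understood. Glasner and Servedio [GS09] proved an $\tilde\Omega(n^{1/5})$ lower bound for conjunctions, and Dolev and Ron [DR11] gave an $\tilde O(\sqrt n/\epsilon)$-query tester. Chen and Xie [CX16] closed the gap with bounds of $\tilde O(n^{1/3}/\epsilon^5)$ and $\tilde\Omega(n^{1/3})$. For decision lists, Chen, Fei and Patel [CFP24] proved bounds of $\tilde O(n^{11/12})$ and $\tilde\Omega(\sqrt n)$ at constant $\epsilon$. Halfspaces over $\mathbb R^n$ are almost as hard to test as to learn [CP22].

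For DNFs, Bshouty [Bsh20] gave distribution-free testers when the terms have bounded length, so that the function is a junta. Chen, Pires, Pitassi and Servedio [CPPS26] recently handled arbitrary DNFs in the relative-error model, which is incomparable to ours. For unrestricted DNFs with $s\ge2$ terms, the best distribution-free upper bound we know of is $O(sn/\epsilon)$, obtained by learning the function.

This leaves two questions. Can DNFs be tested with a number of queries sublinear in $n$? If so, is the dependence on $s$ polynomial, as it turned out to be for juntas, or exponential?

### 1.1 Our results

We show that the dependence on $n$ is no worse than for a single term, and that the leading term grows only as the cube root of $s$.

**Theorem 1.1 (Upper bound).** *For all $n\ge2$, $s\ge1$ and $0<\epsilon\le1/2$, there is an adaptive, two-sided, distribution-free $\epsilon$-tester for $s$-term DNFs over $\{0,1\}^n$ with query complexity*
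$$O\big((sn)^{1/3}\epsilon^{-4/3}\log^3 n\big)+\mathrm{poly}(s,\log n,1/\epsilon).$$

The leading term is optimal in both $s$ and $n$, up to logarithmic factors.

**Theorem 1.2 (Lower bound).** *For $1\le s\le n^{0.49}$, every distribution-free $(1/3)$-tester for $s$-term DNFs over $\{0,1\}^n$ has query complexity $\Omega((sn)^{1/3}/\log^5 n)$. This holds for adaptive two-sided testers, even if they need only reject functions that are $1/3$-far from every $n$-term DNF.*

**Corollary 1.3.** *There is an absolute constant $c>0$ such that, for $s\le n^c$ and any constant $0<\epsilon\le1/3$, the distribution-free query complexity of testing $s$-term DNFs is $\tilde\Theta((sn)^{1/3})$.*

In this range the class has VC dimension $\Theta(sn)$, so testing costs roughly the cube root of learning. Negating $f$ gives the same results for CNFs. We have not optimized the polynomial in Theorem 1.1, and we do not determine the complexity for $s>n^c$. The tester performs an exhaustive search and is not time-efficient.

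### 1.2 Ideas and techniques

**The algorithm.** The junta tester of [CLSSX18] never identifies a relevant variable. It represents one by a restriction of $f$ that behaves like a literal. In the same spirit, and following testing by implicit learning [DLM+07], we represent a long term by a restriction of $f$ that behaves like a conjunction. It is a familiar fact from exact learning that each term of an irredundant DNF can be isolated by fixing fewer than $s$ variables. Three obstacles arise in using it.

First, a restriction can be a conjunction without coming from a single term. For example, the terms $Mz$ and $M\bar z$ merge into $M$, and the variable $z$ becomes invisible. We do not try to find such variables. A test with low-rate noise certifies that some true term agrees with our restriction on the sample, apart from $\mathrm{poly}(s,\log n)$ literals. Those literals have a short description, so Occam's razor [BEHW87] can supply them.

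Second, when a restriction fails to look like a conjunction, binary search yields a variable to fix but does not tell us which value is safe. Flipping the variable may falsify one term while turning on an unrelated one, and trying both values leads to $2^s$ branches. However, at any given point only $O(s)$ flips can turn on a new term. We therefore collect $4s^2$ candidates and flip a random one.

These two ideas produce, with $\mathrm{poly}(s,\log n,1/\epsilon)$ queries, a hypothesis made of at most $s$ supposed terms. The third obstacle is to verify that they are close to conjunctions. Terms of small total mass can be deleted, so it suffices to check $O(1/\epsilon)$ of them, sampled by mass, each to accuracy $\Theta(\epsilon/s)$. The check must be tolerant, because even for a DNF our restrictions are only approximately conjunctions. We cannot afford to refine the hypothesis and start again after each violation.

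Our check builds on the central idea of [CX16]. It places a variable in two similarly distributed contexts, one of which must evaluate to $1$ and the other to $0$. We draw the contexts from a product distribution that is fixed before the large sample is drawn. This allows us to discard troublesome samples adaptively without losing soundness.

**The lower bound.** Following [GS09, CX16], the no-distribution is supported on many small inconsistent configurations, and a tester sees at most one point of each. We use the special indices of [GS09] and the overlapping blocks of [CX16]. Two changes give Theorem 1.2. Each configuration is an entire subcube, labeled by a function far from all small DNFs. We also place $s$ independent instances behind selector variables. Each instance uses only an $O(1/s)$ fraction of the coordinates, which limits what a tester gains by spending all of its queries on one instance.

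**Organization.** Section 2 fixes notation and develops some tools. Section 3 constructs the hypothesis. Sections 4 and 5 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

**Notation.** For $X\subseteq[n]$, the string $x^{(X)}$ is $x$ with the coordinates in $X$ flipped, and $x^{(i)}=x^{(\{i\})}$. The set of coordinates where $x$ and $y$ differ is $\mathrm{diff}(x,y)$. We write $Y\leftarrow_p W$ when $Y$ contains each element of $W$ independently with probability $p$.

**Distribution-free property testing.** Let $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{y\leftarrow\mathcal D}[f(y)\ne g(y)]$. An $\epsilon$-tester may query $f$ and draw independent labeled samples from $\mathcal D$. For every $\mathcal D$, with probability at least $2/3$, it must accept members of the class and reject functions at distance at least $\epsilon$ from every member. Its query complexity counts both samples and queries.

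**DNFs.** A *term*, or conjunction, is an AND of literals on distinct variables, possibly empty. Its set of variables is $\mathrm{var}(T)$. An *$s$-term DNF* is an OR of at most $s$ terms. Whenever $f$ is an $s$-term DNF we fix one such formula, and "the terms" are the terms of that formula.

**Parameters.** Throughout, $\ell=\lceil\log_2 n\rceil$. In Sections 2–4 we set
$$\theta=\frac1{s\ell},\qquad K=s\ell^2,\qquad L=9s^3,\qquad \delta=\frac{\epsilon}{4s},\qquad \eta=\frac{\delta}{s\ell^3},$$
and assume, for a sufficiently large absolute constant $C$, that
$$n\ge(s\ell/\epsilon)^C. \tag{1}$$
If (1) fails, we draw $O(sn/\epsilon)=\mathrm{poly}(s,\ell,1/\epsilon)$ samples and accept exactly when some $s$-term DNF fits them. There are at most $(3^n+1)^s$ such DNFs, so a union bound proves Theorem 1.1 in that case.

**Binary search.** Suppose that $X\subseteq Y$ and $f(a^{(X)})\ne f(a^{(Y)})$. The deterministic procedure **Search**$(a,X,Y)$ performs binary search along the chain from $X$ to $Y$ that adds elements in increasing order. Using $O(\ell)$ queries, it returns an index $i\in Y\setminus X$ for which some $X\subseteq Z\subseteq Y\setminus\{i\}$ satisfies
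$$f(a^{(Z)})=f(a^{(X)}),\qquad f(a^{(Z\cup\{i\})})=f(a^{(Y)}).$$
Considering a term satisfied at the positive end of this edge gives the following.

**Fact 2.1.** *Let $f$ be a DNF.*

1. *If $f(a^{(X)})=1$, then some term satisfied by $a^{(Z)}$ has a literal on $i$ that $a$ satisfies.*
2. *If $f(a^{(X)})=0$, then some term satisfied by $a^{(Z\cup\{i\})}$ has a literal on $i$ that $a$ falsifies.*

Given $f(a)=1$ and $f(a^{(Y)})=0$, the procedure **Shrink**$(a,Y)$ starts with $X=\emptyset$. While $f(a^{(X)})=1$, it adds **Search**$(a,X,Y)$ to $X$. It rejects if $s$ additions do not suffice, and otherwise returns $X$.

For an $s$-term DNF, **Shrink** never rejects. Indeed, by Fact 2.1(1), each addition falsifies one more term at every point $a^{(X')}$ with $X'\supseteq X$.

**Guards and noise.** Let $f$ be an $s$-term DNF. For each term that $a$ does not satisfy, choose two variables on which $a$ violates it, or the only such variable if there is just one. The chosen variables are the *guards* of $a$. They form a set $G(a)$ of size at most $2s$.

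**Lemma 2.2.**

1. *If $X\cap G(a)=\emptyset$, then every term satisfied by $a^{(X)}$ is satisfied by $a$.*
2. *If $f(a^{(i)})=0$, $i\in X$ and $X\cap G(a)\subseteq\{i\}$, then $f(a^{(X)})=0$.*

*Proof.* Part 1 is immediate. In part 2, every term satisfied by $a$ involves $i$, so $a^{(X)}$ falsifies it. Every other term has a guard different from $i$, since otherwise $a^{(i)}$ would satisfy it. That guard is not flipped. ∎

Let $f(a)=1$. Call $W\subseteq[n]$ *safe for $a$* if
$$\Pr_{Y\leftarrow_\theta W}[f(a^{(Y)})=0]\le\theta/2 .$$
The procedure **NoiseTest**$(a,W)$ draws $s\ell^3$ independent sets $Y\leftarrow_\theta W$. It returns one with $f(a^{(Y)})=0$ if there is one, and otherwise *passes*. An unsafe set passes with probability at most $e^{-\ell^2/2}$.

Call a term *$(a,W)$-short* if $a$ satisfies it and it has at most $K$ variables in $W$.

**Lemma 2.3.** *Let $f$ be an $s$-term DNF with $f(a)=1$, and let $Y\leftarrow_\theta W$.*

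1. *With probability at least $1-3/\ell$, the set $Y$ avoids $G(a)$ and every term satisfied by $a^{(Y)}$ is $(a,W)$-short.*
2. *If $W$ is safe for $a$, then an $(a,W)$-short term exists, and $f(a^{(i)})=1$ for all $i\in W$.*

*Proof.* The set $Y$ meets $G(a)$ with probability at most $2s\theta=2/\ell$. A term satisfied by $a$ that has more than $K$ variables in $W$ remains satisfied with probability at most $(1-\theta)^K\le e^{-\ell}$. A union bound and Lemma 2.2(1) give part 1.

If $W$ is safe, then with positive probability the event of part 1 holds and $f(a^{(Y)})=1$. So a short term exists. If some $i\in W$ had $f(a^{(i)})=0$, then Lemma 2.2(2) would give $\Pr[f(a^{(Y)})=0]\ge\theta(1-2/\ell)>\theta/2$. ∎

## 3 Warmup: Approximating a DNF by its own restrictions

A *probe* is a pair $\pi=(a,I)$ with $f(a)=1$ and $I\subseteq[n]$. Put
$$\Delta_\pi(y)=\mathrm{diff}(a,y)\setminus I,\qquad f_\pi(y)=f\big(a^{(\Delta_\pi(y))}\big).$$
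Thus $f_\pi$ is $f$ with the variables in $I$ fixed to their values in $a$, and one query evaluates it. When $f_\pi(y)=0$, define
$$\alpha_\pi(y)=\textbf{Search}(a,\emptyset,\Delta_\pi(y)).$$
This plays the role of the representative index of [DR11].

The following procedure takes a set $S$ of points and a point $x\in S$ with $f(x)=1$. It refines a probe until the probe looks like a conjunction on $S$.

> **Procedure Isolate**$(x,S)$
>
> 1. Set $a=x$ and $I=\mathcal L=\emptyset$.
> 2. If $|I|>L$, reject. Let $\pi=(a,I)$, evaluate $f_\pi$ on $S$, and let $W$ be the union of the sets $\Delta_\pi(y)$ over all $y\in S$ with $f_\pi(y)=1$.
> 3. If **NoiseTest**$(a,W)$ returns a set $Y$, let $i=\textbf{Search}(a,\emptyset,Y)$. Otherwise, if some $y\in S$ has $f_\pi(y)=0$ and $f(a^{(\alpha_\pi(y))})=1$, let $i=\alpha_\pi(y)$. Otherwise return $(\pi,W)$.
> 4. If $f(a^{(i)})=0$, then $i\in W$. Choose $y\in S$ with $f_\pi(y)=1$ and $i\in\Delta_\pi(y)$, and add **Search**$(a,\{i\},\Delta_\pi(y))$ to $I$.
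> 5. If instead $f(a^{(i)})=1$, add $i$ to both $I$ and $\mathcal L$. If now $|\mathcal L|=4s^2$, flip $a$ at a uniformly random element of $\mathcal L$ and empty $\mathcal L$.
> 6. Go to line 2.

For any $f$, each iteration enlarges $I$ by one element. Also, $f(a)=1$ throughout, and $a$ agrees with $x$ outside $I$.

**Lemma 3.1.** *If $f$ is an $s$-term DNF, then **Isolate** never rejects. With probability at least $1/2$, every term satisfied by the final point $a$ is satisfied by $x$.*

*Proof.* Call a term *alive* if $a$ satisfies its literals on $I$. Searches never flip coordinates in $I$, so any term supplied by Fact 2.1 is alive at the time of the search.

By Fact 2.1(2), line 4 adds a variable on which $a$ violates an alive term. That variable is never flipped afterwards, so the term is never alive again. Hence line 4 adds at most $s$ variables.

By Fact 2.1(1), when $i$ enters $\mathcal L$, some alive term has a literal on $i$ that $a$ satisfies. If $i$ is chosen for flipping, it is never flipped again, so that term is never alive again. The term was alive after all earlier flips. Different flips therefore account for different terms, and there are at most $s$ flips. It follows that $|I|\le s+4s^2(s+1)\le L$.

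Each flip chooses a guard of the current $a$ with probability at most $2s/(4s^2)$. With probability at least $1/2$ no flip does so, and then the set of satisfied terms only shrinks. ∎

A *hypothesis* is a function
$$H=\bigvee_{j=1}^{s'}\big(C_j\wedge f_{\pi_j}\big),\qquad 0\le s'\le s,$$
where each $C_j$ is a conjunction of at most $L+K$ literals and each probe fixes at most $L$ variables.

> **Procedure Approximate**
>
> 1. Draw a sample $S$ of $m=\lceil10s(L+K)\ell/\eta\rceil$ points from $\mathcal D$.
> 2. For each $x\in S$ with $f(x)=1$, run **Isolate**$(x,S)$ independently $\ell$ times. Reject if any run rejects.
> 3. Search for a hypothesis that uses only returned probes and agrees with $f$ on $S$. Return it, with the set $W_j$ that accompanied each $\pi_j$. If there is none, reject.

The next definition records what the verification step will need.

**Definition 3.2.** Let $f$ be an $s$-term DNF and $\pi=(a,I)$ a probe. The pair $(\pi,W)$ is *reliable* if the following hold, with $y\leftarrow\mathcal D$.

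- **(R1)** $W$ is safe for $a$.
- **(R2)** For each $(a,W)$-short term $T$, the probability that $f_\pi(y)=1$ and $\Delta_\pi(y)$ meets $\mathrm{var}(T)\setminus W$ is at most $\eta$.
- **(R3)** The probability that $f_\pi(y)=0$ and $f(a^{(\alpha_\pi(y))})=1$ is at most $\eta$.

**Theorem 3.3.** *The procedure **Approximate** uses $\mathrm{poly}(s,\ell,1/\epsilon)$ queries, and it has the following properties.*

1. *For any $f$, with probability at least $0.99$ it either rejects or returns $H$ with $\mathrm{dist}_{\mathcal D}(f,H)\le\eta$.*
2. *If $f$ is an $s$-term DNF, then with probability at least $0.95$ it returns a hypothesis whose pairs $(\pi_j,W_j)$ are all reliable.*

*Proof.* There are at most $m\ell$ runs of **Isolate**. Each has at most $L+1$ iterations, and an iteration costs $O(m\ell+s\ell^3)$ queries. The final search needs no further queries.

For part 1, note that $f_\pi$ depends only on $I$ and the values of $a$ on $I$. For a fixed $f$ there are thus at most $(2n+2)^{s(2L+K)}$ hypotheses. One at distance more than $\eta$ from $f$ fits $S$ with probability at most $e^{-\eta m}$. A union bound gives the claim.

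For part 2, we claim that each of the following events has probability at least $0.99$.

- (a) Every set that passes **NoiseTest** is safe.
- (b) For each positive $x\in S$, some run satisfies the conclusion of Lemma 3.1.
- (c) Every returned pair satisfies (R2) and (R3).

For (a) and (b), use a union bound and (1).

For (c), the stopping rule and the definition of $W$ ensure that no point of $S$ lies in an event mentioned in (R2) or (R3). Such an event is determined by the point $x$, the set $I$ and the values of $a$ on it, and, for (R2), the term $T$ and the set $\mathrm{var}(T)\cap W$. Fix a position in the sample and condition on the point $x$ in that position. There are then at most $(2n+1)^L(s(n+1)^K+1)$ possible events. An event of probability greater than $\eta$ misses the other samples with probability at most $e^{-\eta(m-1)}$. A union bound over events and positions proves (c).

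Assume (a)–(c). All returned pairs are reliable, so it remains to exhibit a hypothesis that fits $S$. For a positive $x\in S$, take the pair $(\pi,W)$ given by (b). By Lemma 2.3(2) there is an $(a,W)$-short term $T$, and $x$ satisfies it. Let $C_T$ consist of the literals of $T$ on $I\cup W$. There are at most $L+K$ of them. We claim that
$$T(y)=C_T(y)\wedge f_\pi(y)\qquad\text{for all }y\in S. \tag{2}$$
If $y$ satisfies $T$, then so does $a^{(\Delta_\pi(y))}$, and the right side is $1$. Conversely, if $f_\pi(y)=1$, then $y$ agrees with $a$ outside $I\cup W$. So $y$ satisfies all literals of $T$ outside $C_T$.

At most $s$ distinct terms arise in this way. Choose one representation (2) for each. Their OR covers every positive point of $S$ and no negative point. ∎

## 4 Proof of Theorem 1.1: A tester with $\tilde O((sn)^{1/3})$ queries in the leading term

### 4.1 Intuition

It remains to check that a function $f_\pi$ is close to a conjunction. Negative samples supply, through $\alpha_\pi$, variables that the conjunction should contain. We must check that positive samples rarely flip those variables.

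We fix a positive point $b$ and a distribution of random contexts $P$. We regard $i$ as a variable of the conjunction if flipping $P\cup\{i\}$ at $b$ usually gives $0$. For any particular $i$ this is cheap to check.

Now let $U$ be the set of coordinates flipped by the positive points among $q$ samples. If $U$ contains few variables of the conjunction, we can delete them, and the remaining conjunction generalizes. Otherwise $U$ contains about $\delta q$ of them. A random subset of $U$ of density $q/n$ then contains one with probability about $\delta q^2/n$. So $q$ such subsets expose a violation once $q^3\approx n/\delta$.

For a true DNF, all of these flips should leave one common term satisfied. We arrange this by choosing $b$ through a random walk and by filtering the samples that form $U$.

### 4.2 Description of the main algorithm and the proof of correctness

Set
$$q=\lceil(n/\delta)^{1/3}\rceil,\qquad \lambda=q/n,\qquad k=\lfloor\delta q/(100\ell)\rfloor .$$
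By (1) we have $k\ge K\ell$, $sq\ell^3\le n$ and $\lambda k\le1/10$.

> **Subroutine Verify**$(\pi,W)$, where $\pi=(a,I)$
>
> 1. *Choose a base point.* Draw $Y\leftarrow_\theta W$ and set $b=a^{(Y)}$. Reject if $f(b)=0$. Repeat $q\ell^2$ times: draw $i\in[n]$ uniformly, and replace $b$ by $b^{(i)}$ if $f(b^{(i)})=1$. For the final $b$, define
> $$J=I\cup W\cup\mathrm{diff}(a,b),\qquad F=\{i:f(b^{(i)})=1\}.$$
> The set $F$ is not computed. Membership in it costs one query.
> 2. *Build a pool.* Draw $q$ samples and keep those with $f_\pi(y)=1$. At all times, $U$ is the union of $\mathrm{diff}(a,y)\setminus J$ over the kept samples. While **NoiseTest**$(b,U)$ returns a set $Y$, do the following. Compute $X=\textbf{Shrink}(b,Y)$, choose for each $i\in X$ a kept sample with $y_i\ne a_i$, and discard the chosen samples. Reject if more than $k/s$ iterations are needed.
> 3. *Draw a context.* Draw $P_0\leftarrow_\lambda[n]$, and reject if $|P_0|>2q$. Compute $P=P_0\cap F$. Reject if $P_0$ meets $U\setminus F$.
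> 4. *Positive check.* Repeat $\lceil10/(\lambda k)\rceil$ times: draw $Y\leftarrow_\lambda U$, and reject if $f\big(b^{((P\setminus U)\cup Y)}\big)=0$.
> 5. *Negative check.* Draw $\lceil10/\delta\rceil$ fresh samples. For each with $f_\pi(y)=0$, let $i=\alpha_\pi(y)$, and reject if $i\in J\cup U$ or $f\big(b^{(P\cup\{i\})}\big)=1$.
> 6. Accept.

Line 1 costs $O(q\ell^2)$ queries, and line 2 costs $O(q+k\ell^3)$. Lines 3 and 4 cost $O(q\ell)$, and line 5 costs $O(\ell/\delta)$. The total is $O(q\ell^2)$ for every $f$.

**Lemma 4.1.** *If $f$ is an $s$-term DNF and $(\pi,W)$ is reliable, then **Verify** rejects with probability $O(1/\ell)$.*

**Lemma 4.2.** *For any $f$, $\pi$ and $W$, if $f_\pi$ is $\delta$-far from every conjunction under $\mathcal D$, then **Verify** rejects with probability at least $1/20$.*

By (1), the probability in Lemma 4.1 is at most $1/80$. Hence $O(\log(1/\epsilon))$ independent runs distinguish the two cases with error at most $\epsilon/1000$, by comparing the fraction of rejections with $1/40$. We call this *amplified verification*.

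> **Algorithm MainDNF**
>
> 1. Run **Approximate**. Reject if it rejects. Otherwise let $H=\bigvee_j(C_j\wedge f_{\pi_j})$ be its output.
> 2. Repeat $\lceil8/\epsilon\rceil$ times: draw $y\leftarrow\mathcal D$. If $H(y)=1$, let $j(y)$ be the first $j$ with $C_j(y)\wedge f_{\pi_j}(y)=1$. Run amplified verification on $(\pi_{j(y)},W_{j(y)})$, and reject if it rejects.
> 3. Accept.

*Proof of Theorem 1.1 assuming Lemmas 4.1 and 4.2.* Line 1 uses $\mathrm{poly}(s,\ell,1/\epsilon)$ queries. Line 2 uses
$$O\big(\epsilon^{-1}\log(1/\epsilon)\cdot q\ell^2\big)=O\big((sn)^{1/3}\epsilon^{-4/3}\ell^3\big).$$

If $f$ is an $s$-term DNF, then Theorem 3.3(2) and Lemma 4.1 show that the algorithm accepts with probability at least $0.9$.

Suppose that $f$ is $\epsilon$-far from every $s$-term DNF. By Theorem 3.3(1), except with probability $0.01$, either line 1 rejects or $\mathrm{dist}_{\mathcal D}(f,H)\le\eta$. Assume the latter. Call $j$ *bad* if $f_{\pi_j}$ is $\delta$-far from every conjunction, and let
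$$\beta=\Pr_{y\leftarrow\mathcal D}[H(y)=1\text{ and }j(y)\text{ is bad}].$$
Delete the bad disjuncts of $H$, and replace each remaining $f_{\pi_j}$ by a conjunction within distance $\delta$. The result is an $s$-term DNF. It differs from $H$ only where $j(y)$ is bad or one of the replacements errs. Thus $\epsilon\le\eta+\beta+s\delta$, and so $\beta\ge\epsilon/2$.

Line 2 therefore draws a point with a bad index with probability at least $1-e^{-4}$. By Lemma 4.2, the algorithm rejects with probability at least $0.9$ overall. ∎

### 4.3 Proof of Lemma 4.1

We follow the subroutine line by line, excluding a constant number of events of probability $O(1/\ell)$.

**Line 1.** By (R1) and Lemma 2.3(1), we may assume that the initial $b$ is positive, that $Y$ avoids $G(a)$, and that every term satisfied by $b$ is $(a,W)$-short. We may also assume that no index drawn in the walk is a guard of $a$ or of the current $b$. This fails with probability at most $4sq\ell^2/n\le4/\ell$.

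Let $\mathcal A$ be the set of terms satisfied by the current $b$. Then $\mathcal A$ stays nonempty and only shrinks, and at the end
$$\mathrm{diff}(a,b)\cap G(a)=\emptyset. \tag{3}$$

We next show that, except with probability $se^{-\ell}$, every $T$ in the final $\mathcal A$ satisfies
$$|\mathrm{var}(T)\cap F|\le n/(q\ell)+2s. \tag{4}$$
For $T\in\mathcal A$, let $\Gamma(T)$ be the set of its variables that are absent from some other term of $\mathcal A$. If the walk draws an element of $\Gamma(T)$, the flip is accepted and $T$ leaves $\mathcal A$. As $\mathcal A$ shrinks, so does $\Gamma(T)$.

So if $T$ survives with $|\Gamma(T)|>n/(q\ell)$ at the end, it has survived $q\ell^2$ steps, each of which removed it with conditional probability more than $1/(q\ell)$. This has probability at most $e^{-\ell}$. Finally, if $i\in\mathrm{var}(T)\cap F$ is not a guard of $b$, then $b^{(i)}$ satisfies a term of $\mathcal A$, and hence $i\in\Gamma(T)$. This proves (4).

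From now on $b$ and $\mathcal A$ have their final values.

**Line 2.** Fix $T_0\in\mathcal A$. Call a kept sample *stray* if $\mathrm{diff}(a,y)\setminus J$ meets $\mathrm{var}(T_0)$. Since $T_0$ is $(a,W)$-short, (R2) bounds the expected number of stray samples by $\eta q$. By Markov's inequality, we may assume that there are at most $\eta q\ell\le k/s$ of them.

Each set $X$ returned by **Shrink** has $f(b^{(X)})=0$, so it meets $\mathrm{var}(T_0)$. Each iteration therefore discards a stray sample, and line 2 does not reject.

We may assume that the final $U$ is safe for $b$, since it passed **NoiseTest**. By Lemma 2.3(2), $U\subseteq F$, and some $T_1\in\mathcal A$ has at most $K$ variables in $U$.

**Lines 3 and 4.** Since $U\subseteq F$, line 3 rejects with probability at most $e^{-q/3}$. By (4), the set $P$ meets $\mathrm{var}(T_1)\cup G(a)$ with probability at most
$$\lambda\big(n/(q\ell)+4s\big)=O(1/\ell).$$
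Assume that it does not. The probability that any set $Y$ of line 4 meets $\mathrm{var}(T_1)$ is at most $\lceil10/(\lambda k)\rceil\lambda K=O(1/\ell)$. If none does, every query of line 4 satisfies $T_1$.

**Line 5.** By (R3), except with probability $O(\eta/\delta)$, every index $i$ found on this line has $f(a^{(i)})=0$. Consider such an $i$.

- It is not in $I$, by the definition of $\alpha_\pi$.
- It is not in $W$, by (R1) and Lemma 2.3(2).
- It is not in $\mathrm{diff}(a,b)$, since otherwise (3) and Lemma 2.2(2) would give $f(b)=0$.

So $i\notin J$. Both $b^{(i)}$ and $b^{(P\cup\{i\})}$ differ from $a$ at $i$ and at no other guard of $a$. By Lemma 2.2(2), $f$ is $0$ at both points. In particular $i\notin F$, and so $i\notin U$. Thus line 5 does not reject. ∎

### 4.4 Proof of Lemma 4.2

Condition on an outcome of line 1 that does not reject. This fixes $b$, $J$ and $F$. Define
$$R=\Big\{i\notin J:\ \Pr_{P\leftarrow_\lambda F}\big[f(b^{(P\cup\{i\})})=0\big]\ge1/2\Big\}.$$
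For $V\subseteq R$, let $T_V$ be the conjunction saying that $y$ agrees with $a$ on $R\setminus V$. These objects are fixed before the pool is drawn.

Call $V$ *lossy* if $\Pr_{y\leftarrow\mathcal D}[f_\pi(y)=1,\ T_V(y)=0]\ge\delta/2$. By a Chernoff bound, except with probability $(n+1)^ke^{-\delta q/16}\le0.01$, the following holds:

$(*)$ For every lossy $V$ with $|V|\le k$, more than $k$ of the $q$ samples of line 2 have $f_\pi(y)=1$ and $T_V(y)=0$.

Condition on an outcome of line 2 that satisfies $(*)$ and does not reject. Put $V=R\cap U$. We show that the remaining lines reject with probability at least $0.09$, which proves the lemma. We regard all of their random choices as being made even if an earlier line rejects. In particular, $P\leftarrow_\lambda F$.

**Case 1: $|V|\le k$.** Every sample still kept satisfies $T_V$, and at most $k$ samples were discarded in the loop. By $(*)$, the set $V$ is not lossy. Since $f_\pi$ is $\delta$-far from $T_V$,
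$$\Pr_{y\leftarrow\mathcal D}[f_\pi(y)=0,\ T_V(y)=1]\ge\delta/2 .$$
Line 5 draws such a point $y$ with probability at least $1-e^{-5}$. Take the first one. Its index $i=\alpha_\pi(y)$ lies in $\mathrm{diff}(a,y)$, so $i\notin R\setminus U$.

If $i\in J\cup U$, the subroutine rejects. Otherwise $i\notin R\cup J$. As $P$ is independent of $y$, we then have $f(b^{(P\cup\{i\})})=1$ with probability more than $1/2$. The rejection probability is at least $0.49$.

**Case 2: $|U\setminus F|>1/(10\lambda)$.** Line 3 rejects with probability at least $1-e^{-1/10}>0.09$.

**Case 3: $|V|>k$ and $|U\setminus F|\le1/(10\lambda)$.** Choose $V'\subseteq V$ of size $k$. Consider one set $Q=(P\setminus U)\cup Y$ used on line 4. Its distribution is $Q\leftarrow_\lambda F\cup U$. For $i\in V'$, let $E_i$ be the event that $Q\cap V'=\{i\}$ and $f(b^{(Q)})=0$.

Condition on $i\in Q$. Then $(Q\cap F)\cup\{i\}$ is distributed as $P\cup\{i\}$, so flipping it at $b$ gives $0$ with probability at least $1/2$. The probability that $Q$ contains an element of $U\setminus F$ other than $i$ is at most $1/10$. The same bound holds for $V'$. Hence $\Pr[E_i]\ge0.3\lambda$.

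The events $E_i$ are disjoint. The conditional probability $p(P)=\Pr_Y[\bigcup_iE_i]$ therefore has mean at least $0.3\lambda k$. It never exceeds $\Pr[Y\cap V'\ne\emptyset]\le\lambda k$. It follows that $p(P)\ge0.1\lambda k$ with probability at least $0.2$.

For such a $P$, the independent repetitions of line 4 reject with probability at least $1-1/e$. The rejection probability is at least $0.12$. ∎

## 5 Proof of Theorem 1.2: An $\tilde\Omega((sn)^{1/3})$-query lower bound

Let $n$ be large and $s\le n^{0.49}$. We keep $\ell=\lceil\log_2n\rceil$, and all other parameters are local to this section. Set
$$\Lambda=\ell^5,\qquad q=\lfloor(sn)^{1/3}/\Lambda\rfloor .$$
Then $q/s=n^{\Omega(1)}$ and $\Lambda q^2=o(n)$.

We define two distributions $\mathcal{YES}$ and $\mathcal{NO}$ over pairs $(f,\mathcal D)$ and prove the following.

**Lemma 5.1.** *Every function drawn from $\mathcal{YES}$ is an $s$-term DNF. In every pair drawn from $\mathcal{NO}$, the function is $1/3$-far from every $n$-term DNF under the accompanying distribution.*

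**Lemma 5.2.** *Consider a deterministic algorithm that draws $q$ samples and then makes $q$ adaptive queries. Its acceptance probabilities under $\mathcal{YES}$ and $\mathcal{NO}$ differ by $o(1)$.*

Any tester can draw its samples first. Theorem 1.2 follows from the two lemmas by averaging over the tester's coins.

### 5.1 The $\mathcal{YES}$ and $\mathcal{NO}$ distributions

Let $t=2\ell$. Fix $g:\{0,1\}^t\to\{0,1\}$ that is $1/3$-far from every $n$-term DNF under the uniform distribution. A random $g$ has this property, since $(3^t+1)^ne^{-2^t/18}=o(1)$. Set
$$w=8t\ell,\qquad r=\lceil\Lambda q/s\rceil,\qquad h=\lfloor n/(8sr)\rfloor,\qquad m=\lceil\Lambda q^2/s\rceil .$$
We will use the bounds $n/(16s)\le rh\le n/(8s)$, $m\le n/(8s)$ and $h\ge n/(32\Lambda q)$.

Reserve $\lceil\log_2s\rceil$ *selector* variables and call the others *data* variables. Write an input as $(j,Z)$, where $j$ is the selector value and $Z$ is the set of data variables equal to $1$. We use $s$ of the selector values. All of our functions are $0$ on the others.

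For each used $j$, we independently build a *copy* of the following structure.

1. Choose uniformly at random, among the data variables, $r$ disjoint *bins* of size $h$ and $m$ further variables $\kappa_1,\dots,\kappa_m$ called *keys*. Bin variables and keys are *clean*. All other data variables are *dirty*.
2. For each $i\in[m]$ independently, *gadget* $i$ chooses $w$ distinct bins at random. It divides them into $2t$ *cells* of $4\ell$ bins each, indexed by $(u,v)\in[t]\times\{0,1\}$.
3. For $y\in\{0,1\}^t$, let $X_{i,y}$ consist of $\kappa_i$ and all variables in the cells $(u,y_u)$, $u\in[t]$, of gadget $i$.

We omit the copy from the notation when it is clear.

**The distribution $\mathcal{YES}$.** Each gadget receives an independent uniform vector $y^i\in\{0,1\}^t$. The distribution $\mathcal D$ chooses a uniform copy $j$ and gadget $i$, and outputs $(j,X_{i,y^i})$. We set $f_{\rm yes}(j,Z)=1$ exactly when, in copy $j$, the set $Z$ contains no dirty variable and no key $\kappa_i$ with $g(y^i)=0$.

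**The distribution $\mathcal{NO}$.** The distribution $\mathcal D$ chooses $j$, $i$ and $y$ uniformly, and outputs $(j,X_{i,y})$. Say that $Z$ *excuses* $\kappa_i$ if there is a $y\in g^{-1}(1)$ such that, for every $u\in[t]$, the set $Z$ meets at least $2\ell$ bins of cell $(u,y_u)$ of gadget $i$. We set $f_{\rm no}(j,Z)=1$ exactly when, in copy $j$, the set $Z$ contains no dirty variable and excuses every key that it contains.

In both cases, a point $(j,X_{i,y})$ in the support has label $g(y)$.

*Proof of Lemma 5.1.* The function $f_{\rm yes}$ has one term for each copy.

For $\mathcal{NO}$, fix $j$ and $i$. Each coordinate of $(j,X_{i,y})$ is a constant or a literal in $y$. An $n$-term DNF therefore restricts to an $n$-term DNF in $y$, which disagrees with $g$ on at least a third of all $y$. Now average over $j$ and $i$. ∎

### 5.2 Proof of Lemma 5.2

View each copy as built on an abstract ground set and then placed on the data variables by an independent uniform bijection.

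The $q$ samples come from distinct gadgets except with probability $q^2/(sm)\le1/\Lambda$. Given this, the structure, the samples and their labels have the same joint distribution in the two cases. We couple them to be equal. Write $X_i=X_{i,y^i}$ for the sample from a sampled gadget $i$.

By a Chernoff bound, with probability $1-o(1)$ each copy receives at most $2q/s$ samples. Call a bin of a sampled gadget *shared* if it also belongs to another sampled gadget of the same copy. The probability that some sampled gadget has at least $\ell$ shared bins is then at most
$$q\binom w\ell\Big(\frac{2qw}{sr}\Big)^{\ell}\le q\Big(\frac{2w^2}{\Lambda}\Big)^{\ell}=o(1).$$
Fix abstract structures and samples for which none of these exceptional events occurs. The bijections are still uniform.

Define a third function $f^*$. For a used selector value $j$, let $f^*(j,Z)=1$ exactly when, in copy $j$, the set $Z$ contains no dirty variable and no key of a negative sample. We run the algorithm with its queries answered by $f^*$. It suffices to show that, with probability $1-o(1)$, all three functions agree on every query of this run. In that event the three runs coincide.

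Call a query *clean* if it has a used selector value and contains no dirty variable of its copy. All three functions are $0$ on the other queries. A variable is *unseen* in a copy if it belongs to no sample of that copy. Let $N$ be the set of pairs (copy, unseen variable) that occur in clean queries.

**Claim 5.3.** *With probability at least $1-1/\ell$, we have $|N|\le\ell q/s$.*

*Proof.* Condition on the sampled sets and on the keys of the negative samples. In each copy, the dirty set is then a uniform subset of the unseen variables of the prescribed size, which is at least $0.7n$.

Process the queries in order. Unless a query contains a variable already known to be dirty in its copy, expose the status of its unseen variables one at a time, stopping at the first dirty one. This determines the answer of $f^*$.

At most $q$ dirty variables are ever exposed, and a copy has at most $n/(4s)$ clean variables. So each newly exposed variable is clean with conditional probability at most $1/(2s)$. The expected number of clean variables exposed per query is therefore at most $1/s$. Hence $\mathbf E|N|\le q/s$, and Markov's inequality applies. ∎

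Now condition on the sampled sets, the keys of the negative samples, and the dirty sets. This fixes the run. Assume that $|N|\le\ell q/s$.

Let $V_j$ be the set of clean unseen variables of copy $j$. The sampled gadgets of a copy use at most $2qw/s\le r/2$ bins, so $|V_j|\ge rh/2\ge n/(32s)$.

For a positive sample $X_i$, let $P_i$ be the set of its variables that belong to no other sample of the copy. It contains $\kappa_i$ and every unshared bin inside $X_i$. Thus $h\le|P_i|\le wh$.

Our conditioning does not distinguish between elements of $V_j$, or between elements of $P_i$. The bijections therefore remain uniform within each of these sets. Put $\tau=4w\ell$.

**Claim 5.4.** *With probability $1-o(1)$, all of the following hold. In parts 3 and 4, $(j,Z)$ ranges over the queries and $X_i$ over the positive samples of copy $j$.*

1. *$N$ contains no key.*
2. *Fewer than $\ell$ elements of $N$ lie in the bins of any one sampled gadget.*
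3. *If $|Z\cap P_i|\ge\tau$, then $Z$ meets every unshared bin inside $X_i$.*
4. *If $|Z\cap P_i|<\tau$, then $\kappa_i\notin Z$.*

*Proof.* Part 1 fails with probability at most
$$|N|\cdot\frac{32sm}{n}=O\Big(\frac{\ell\Lambda q^3}{sn}\Big)=O(\ell/\Lambda^2).$$

The bins of a gadget occupy at most a $2w/r$ fraction of $V_j$. So part 2 fails with probability at most
$$q\,(2w|N|/r)^\ell\le q\,(2w\ell/\Lambda)^\ell .$$

An unshared bin inside $X_i$ is a uniform $h$-subset of $P_i$. It misses $\tau$ given elements with probability at most $(1-1/w)^\tau\le e^{-4\ell}$. So part 3 fails with probability at most $q^2we^{-4\ell}$.

The key $\kappa_i$ is uniform in $P_i$, and each query concerns at most $2q/s$ samples. So part 4 fails with probability at most
$$q\cdot\frac{2q}{s}\cdot\frac\tau h=O\Big(\frac{\tau\Lambda q^3}{sn}\Big)=O(\tau/\Lambda^2).$$
All four bounds are $o(1)$. ∎

Assume the conclusions of Claim 5.4, and let $(j,Z)$ be a clean query. By part 1, every key in $Z$ belongs to a sampled gadget. Hence $f_{\rm yes}(j,Z)=f^*(j,Z)$. To compare with $f_{\rm no}$, consider a key $\kappa_i\in Z$.

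Suppose that $X_i$ is positive. Parts 4 and 3 show that $Z$ meets every unshared bin inside $X_i$. It thus meets more than $3\ell$ bins of each cell $(u,y^i_u)$, and $\kappa_i$ is excused.

Suppose that $X_i$ is negative. To excuse $\kappa_i$, the set $Z$ would have to meet $2\ell$ bins of a cell of gadget $i$ that lies outside $X_i$. It can meet such a bin only if the bin is shared or contains an element of $N$. There are fewer than $\ell$ bins of each kind, so $\kappa_i$ is not excused.

Therefore $f_{\rm no}(j,Z)=f^*(j,Z)$ as well. This proves Lemma 5.2, and with it Theorem 1.2. ∎
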